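# A short proof of the comparison principle for an HJB equation with oblique boundary conditions on the orthant

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the comparison principle of Atar and Dupuis for a first order equation with an obstacle and constant oblique derivative conditions on the orthant. The directions of constraint are assumed to admit a convex set $B$ of Dupuis–Ishii type and to lie in an open half space, as linearly independent directions do. The proof uses one explicit function of the distance to $B$ and one linear function. It applies to bounded uniformly continuous sub- and supersolutions and to any continuous Hamiltonian that depends only on the gradient. We also recover the Atar–Dupuis characterization of the value of a minimum time game, under their assumptions, which include finiteness and Lipschitz continuity of the value.

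## 1 Introduction and motivation

Fluid models of queueing networks evolve in the nonnegative orthant. When a queue is empty, the state is pushed back into the orthant along a direction determined by the routing. Robust control of such a model leads to a differential game, and thus to a Hamilton–Jacobi equation with a different oblique derivative condition on each face. Atar and Dupuis proved a comparison principle for this equation [1, Theorem 2.3], and used it to characterize the value of an infinite time game [1, Theorem 4.3]. Our purpose is to give a simpler proof of the first result and a short derivation of the second.

The difficulty in a comparison proof is to double the variables in such a way that the boundary conditions fail strictly at the maximum point. Building on the work of Dupuis and Ishii [7, 8], the proof in [1] does this in four steps.

1. The convex set $B$ in the hypotheses is smoothed, and its squared gauge is taken as the penalty.
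2. A bounded function satisfying strict inequalities on all faces is assembled from infinitely many dilates of a function whose construction is imported from [8, Lemma 3.2].
3. The doubled function is perturbed around a near maximizer, so that its supremum is attained.
4. The Lipschitz constants of the solutions are used to bound the gradient of the penalty as it becomes singular.

We need none of these steps. Our penalty is
$$\psi=\frac{\rho^2}{1-\rho^2},\qquad \rho=\operatorname{dist}(\cdot,B),$$
with $\psi=\infty$ where $\rho\ge1$. It is continuously differentiable where finite, even if $B$ has corners. The term $\psi((x-y)/\varepsilon)$ keeps $x$ close to $y$, and the term $\psi(\delta x)$ confines $x$ to a region of size $1/\delta$. On that region a *linear* function with slope of order $\delta^2$ is negligible, and it suffices to make the boundary inequalities strict. The parameter $\varepsilon$ stays fixed, so the gradient bound comes from compactness.

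To our knowledge, the argument of [1] has remained the most direct one for this problem. Atar, Dupuis and Shwartz [2] adapt it to a problem with state constraints. Biswas, Ishii, Saha and Wang [5] and Ishii and Kumagai [11] treat second order equations with certain nonlinear boundary conditions, which are outside our scope.

Several of our ingredients have precedents. Doubling of variables for uniformly continuous solutions is classical [6]. The distance to $B$ serves as a smoothing device in the earlier constructions of test functions [1, 7, 8], and [1] already uses one function both to penalize and to localize. Linear corrections are used to adjust boundary conditions in [5, 11]. Our contribution is to combine the barrier $\psi$ with a linear term on the scales just described, so that the auxiliary constructions become unnecessary.

Section 2 contains the whole proof of the comparison principle. Section 3 describes the game, and Section 4 characterizes its value without introducing the finite time game of [1]. Section 5 gives an example.

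## 2 The PDE and the Comparison Principle

Let $G\doteq\mathbb R^d_+$, $\Omega\doteq(0,1)\times(G\setminus\{0\})$ and $I(x)\doteq\{i:x_i=0\}$. Fix vectors $\gamma_1,\dots,\gamma_d\in\mathbb R^d$ with $(\gamma_i)_i=1$. The problem is
$$
\begin{aligned}
&[-w_t-H(Dw)]\vee[w-g]=0 &&\text{in }(0,1)\times G^\circ,\\
&\langle Dw(t,x),\gamma_i\rangle=0 &&\text{for }(t,x)\in\Omega,\ i\in I(x),\\
&w(t,0)=0,\quad w(1,x)=f(x) &&\text{for }t\in[0,1],\ x\in G\setminus\{0\}.
\end{aligned}\tag{2.1}
$$

**Condition 2.1** *The functions $H:\mathbb R^d\to\mathbb R$, $f:G\to\mathbb R$ and $g:[0,1]\times G\to\mathbb R$ are continuous.*

Let $w:[0,1]\times G\to\mathbb R$ be bounded and uniformly continuous, with $w(\cdot,0)=0$. We call $w$ a *viscosity subsolution* if $w(1,\cdot)\le f$ on $G\setminus\{0\}$ and, for every $C^1$ function $\theta$,
$$\Big([-\theta_t-H(D\theta)]\wedge\min_{i\in I(x)}[-\langle D\theta,\gamma_i\rangle]\Big)\vee(w-g)\le0\tag{2.2}$$
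at each local maximum $(t,x)\in\Omega$ of $w-\theta$. We call $w$ a *viscosity supersolution* if $w(1,\cdot)\ge f$ on $G\setminus\{0\}$ and, for every such $\theta$,
$$\Big([-\theta_t-H(D\theta)]\vee\max_{i\in I(x)}[-\langle D\theta,\gamma_i\rangle]\Big)\vee(w-g)\ge0\tag{2.3}$$
at each local minimum $(t,x)\in\Omega$ of $w-\theta$. Here $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. By use of a cutoff, it is enough that $\theta$ be defined and $C^1$ near $(t,x)$.

We impose two conditions on the directions of constraint.

**Condition 2.2** *There is a compact convex set $B=-B$ with $0\in B^\circ$ such that, for every $z\in\partial B$, every outward normal $n$ to $B$ at $z$, and every $i$,*
$$z_i\le1\ \Rightarrow\ \langle n,\gamma_i\rangle\le0,\qquad z_i\ge-1\ \Rightarrow\ \langle n,\gamma_i\rangle\ge0.$$

**Condition 2.3** *There is $q\in\mathbb R^d$ such that $\langle q,\gamma_i\rangle>0$ for all $i$.*

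**Remark** The hypotheses of [1, Theorem 2.3] imply ours. There $H$ is a minimum of finitely many finite convex functions, and so is continuous. The sub- and supersolutions are bounded and Lipschitz, and Condition 2.2 is the same. The $\gamma_i$ are linearly independent, so the equations $\langle q,\gamma_i\rangle=1$ have a solution.

Let $Pz$ be the point of $B$ nearest to $z$, and let $\rho(z)\doteq\|z-Pz\|$. The set $N\doteq\{\rho<1\}$ is bounded and open. Define
$$\psi\doteq\frac{\rho^2}{1-\rho^2}\ \text{ on }N,\qquad\psi\doteq\infty\ \text{ off }N.$$
Then $\psi\ge0$, $\psi=0$ on $B$, and $\{\psi\le c\}$ is a compact subset of $N$ for each $c<\infty$.

**Lemma 2.1** *Under Condition 2.2, $\psi\in C^1(N)$, and for all $z\in N$ and all $i$,*
$$z_i\le0\ \Rightarrow\ \langle D\psi(z),\gamma_i\rangle\le0,\qquad z_i\ge0\ \Rightarrow\ \langle D\psi(z),\gamma_i\rangle\ge0.$$

**Proof** The squared distance to a closed convex set is $C^1$, with gradient $2(z-Pz)$. Hence $D\psi(z)=2(z-Pz)/(1-\rho(z)^2)^2$, which is either zero or an outward normal to $B$ at $Pz$. Since $|(Pz)_i-z_i|<1$, both implications follow from Condition 2.2 at $Pz$. ∎

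**Theorem 2.2** *Let Conditions 2.1–2.3 hold. If $u$ is a viscosity subsolution and $v$ a viscosity supersolution of (2.1), both bounded and uniformly continuous, then $u\le v$ on $[0,1]\times G$.*

**Proof** Note first that $u\le g$ on $\Omega$. Indeed, for $a\in\Omega$ the maximum points of $u-n\|\cdot-a\|^2$ tend to $a$ as $n\to\infty$, and (2.2) gives $u\le g$ at these points for large $n$.

Suppose the theorem is false. By continuity, $(u-v)(t_0,x_0)>2\eta$ for some $\eta>0$, $t_0>0$ and $x_0\in G$. Let $M\doteq\sup u-\inf v$. Fix $\varepsilon>0$ so small that

(a) $(u-v)(t_0,x_0)-2\varepsilon/t_0>2\eta$;

(b) $|w(t,x)-w(s,y)|<\eta$ for $w=u$ and $w=v$, whenever $(t-s)^2\le\varepsilon M$ and $x-y\in\varepsilon N$.

For $\delta>0$ define, on $((0,1]\times G)^2$,
$$
\begin{aligned}
\Pi(t,x,s,y)&\doteq\frac\varepsilon t+\frac\varepsilon s+\frac{(t-s)^2}\varepsilon+\psi\Big(\frac{x-y}\varepsilon\Big)+\psi(\delta x)+\psi(\delta y),\\
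\Phi(t,x,s,y)&\doteq u(t,x)-v(s,y)+\delta^2\langle q,x+y\rangle-\Pi(t,x,s,y).
\end{aligned}
$$

*Location of the maximum.* Where $\Pi$ is finite, $\delta x$ and $\delta y$ lie in the bounded set $N$, so the linear term is uniformly $O(\delta)$. Take $\delta$ small enough that this term is at most $\eta$ there, and that $\Phi(t_0,x_0,t_0,x_0)>2\eta$, as (a) allows. At any point where $\Phi\ge2\eta$ we then have
$$\eta+\Pi(t,x,s,y)\le u(t,x)-v(s,y)\le M.\tag{2.4}$$
The set $\{\Pi\le M\}$ is compact and $\Phi$ is continuous on it. Thus $\Phi$ has a global maximum point $(t,x,s,y)$, and (2.4) holds there.

By (2.4) and (b), $u>v$ at both $(t,x)$ and $(s,y)$. Since $u\le v$ at the origin and at time $1$, both points belong to $\Omega$. Moreover,
$$v(s,y)<u(s,y)\le g(s,y).\tag{2.5}$$

*The viscosity inequalities.* Let $\theta\doteq u-\Phi(\cdot,\cdot,s,y)$ and $\zeta\doteq v+\Phi(t,x,\cdot,\cdot)$. These functions are $C^1$ near $(t,x)$ and $(s,y)$, respectively. Also $u-\theta$ has a maximum at $(t,x)$, and $v-\zeta$ has a minimum at $(s,y)$. With $p\doteq\varepsilon^{-1}D\psi((x-y)/\varepsilon)$, their gradients at these points are
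$$D\theta=p+\delta D\psi(\delta x)-\delta^2q,\qquad D\zeta=p-\delta D\psi(\delta y)+\delta^2q.\tag{2.6}$$
If $x_i=0$ then $(x-y)_i\le0$, and if $y_i=0$ then $(x-y)_i\ge0$. Lemma 2.1 and Condition 2.3 therefore give
$$\langle D\theta,\gamma_i\rangle<0\ \text{ for }i\in I(x),\qquad\langle D\zeta,\gamma_i\rangle>0\ \text{ for }i\in I(y).$$
In view of this and (2.5), inequalities (2.2) and (2.3) yield $-\theta_t-H(D\theta)\le0\le-\zeta_s-H(D\zeta)$. Consequently
$$H(D\theta)-H(D\zeta)\ge\zeta_s-\theta_t=\frac\varepsilon{s^2}+\frac\varepsilon{t^2}\ge2\varepsilon.\tag{2.7}$$

*The contradiction.* By (2.4), the points $(x-y)/\varepsilon$, $\delta x$ and $\delta y$ lie in the compact set $\{\psi\le M\}$, on which $D\psi$ is bounded. Let $\delta\to0$ with $\varepsilon$ fixed. Then $D\theta$ and $D\zeta$ remain bounded by (2.6), and their difference tends to zero. Since $H$ is uniformly continuous on bounded sets, this contradicts (2.7). ∎

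## 3 The Minimum Time Game

We turn to the game of [1, Section 4]. Its definition requires the *completely-$\mathcal S$* condition. For $a\in\mathbb R^d$ write $\Gamma a\doteq\sum_ia_i\gamma_i$.

**Condition 3.1** *For every nonempty $S\subset\{1,\dots,d\}$ there is a vector $b\ge0$, supported in $S$, with $(\Gamma b)_j>0$ for all $j\in S$.*

This does not force linear independence, as $\gamma_1=\gamma_2=(1,1)$ shows. It does give what Theorem 2.2 needs. The fact is standard (cf. [12]), and we include a proof.

**Lemma 3.1** *Condition 3.1 implies Condition 2.3.*

**Proof** By separation, it suffices to show that $0$ is not in the convex hull of the $\gamma_i$. If it were, there would be a nonzero $a\ge0$ with $(\Gamma a)_j\le0$ for all $j$ in the support $S$ of $a$. Choose such an $a$ with $S$ minimal, and take $b$ from Condition 3.1. Let $\lambda>0$ be the largest number for which $a'\doteq a-\lambda b\ge0$. Then $(\Gamma a')_j<0$ for $j\in S$, so $a'\ne0$. The support of $a'$ is a proper subset of $S$, contrary to minimality. ∎

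Let $C_1,\dots,C_J\subset\mathbb R^d$ be nonempty, compact and convex. Given $x\in G$ and a measurable $\beta:[0,\infty)\to\bigcup_jC_j$, the state $\phi$ solves the Skorokhod Problem
$$\phi(t)=x+\int_0^t\beta(s)\,ds+\sum_i\ell_i(t)\gamma_i\in G.\tag{3.1}$$
Here each $\ell_i$ is continuous and nondecreasing, starts at $0$, and increases only when $\phi_i=0$.

As in [1], the game is well defined because of two known results. Under Condition 3.1 the Skorokhod Problem has a solution for every continuous unconstrained path starting in $G$ [4]. Under Condition 2.2 the constrained path is unique, and is a Lipschitz function of the unconstrained path in the supremum norm [9]. Uniqueness allows (3.1) to be restarted at any time. Comparison with a constant path gives a constant $\kappa\in(0,\infty)$, independent of $x$ and $\beta$, such that
$$\|\phi(t)-x\|\le\kappa t.\tag{3.2}$$

A control for the minimizing player is a measurable $k:[0,\infty)\to\{1,\dots,J\}$. A strategy $\nu$ for the maximizing player assigns to each $k$ a measurable function $\beta=\nu[k]$ with $\beta(t)\in C_{k(t)}$ a.e. It must be nonanticipating: controls that agree a.e. on an interval $[0,t]$ have images that agree a.e. there. The value is
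$$V(x)\doteq\sup_\nu\inf_k\sigma,\qquad\sigma\doteq\inf\{t:\phi(t)=0\}\in[0,\infty],\tag{3.3}$$
and the Hamiltonian is
$$H(p)\doteq1+\min_j\max_{\beta\in C_j}\langle p,\beta\rangle.\tag{3.4}$$
This is the setting of [1, Condition 4.1]. There the constraint $\beta\in C_k$ is expressed by an infinite cost, and the $C_j$ are bounded because their support functions are assumed finite.

The dynamic programming principle has its usual proof [10].

**Lemma 3.2** *Let Conditions 2.2 and 3.1 hold, and let $V$ be finite. If $0<r<\|x\|/\kappa$, then*
$$\sup_\nu\inf_k\,[\,r+V(\phi(r))-V(x)\,]=0.\tag{3.5}$$

**Proof** By (3.2) the origin is not reached by time $r$. Fix $\alpha>0$ and a strategy $\nu$.

For each $z\in G$ choose a strategy $\nu_z$ that guarantees $\sigma\ge V(z)-\alpha$ from $z$. Playing $\nu$ until time $r$ and $\nu_{\phi(r)}$ afterwards is again a strategy. Hence $V(x)\ge\inf_k[r+V(\phi(r))]-\alpha$.

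Conversely, once $k$ is fixed on $[0,r]$, the response of $\nu$ to continuations of $k$ is a strategy for the game started at $\phi(r)$. Some continuation therefore gives $\sigma\le r+V(\phi(r))+\alpha$. Thus $\inf_k\sigma\le\inf_k[r+V(\phi(r))]+\alpha$.

Take the supremum over $\nu$ in both inequalities and let $\alpha\to0$. ∎

## 4 Characterization of the Value

For $W:G\to\mathbb R$, let $D^+W(x)$ be the set of $p$ such that $W(z)\le W(x)+\langle p,z-x\rangle+o(\|z-x\|)$ as $z\to x$ in $G$. Let $D^-W\doteq-D^+(-W)$.

**Theorem 4.1** *Let Conditions 2.2 and 3.1 hold, let $H$ be given by (3.4), and suppose that the value $V$ in (3.3) is finite and Lipschitz continuous. Then $V$ is the unique nonnegative Lipschitz function $W$ on $G$ such that $W(0)=0$ and, for all $x\neq0$,*
$$p\in D^-W(x)\ \Rightarrow\ H(p)\wedge\min_{i\in I(x)}\langle p,\gamma_i\rangle\le0,\tag{4.1}$$
$$p\in D^+W(x)\ \Rightarrow\ H(p)\vee\max_{i\in I(x)}\langle p,\gamma_i\rangle\ge0.\tag{4.2}$$

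**Remark** This contains [1, Theorem 4.3]. By (3.4),
$$H(bp)=1-b+bH(p)\qquad\text{for }b\ge0,\tag{4.3}$$
so the family of inequalities indexed by $b\in[0,1]$ in [1, (4.8)] is equivalent to (4.2). The candidate functions in [1] are radially linear with $\{W\le1\}$ bounded, and hence are nonnegative.

**Proof** Clearly $V\ge0$ and $V(0)=0$. Fix $x\ne0$. For small $r$, (3.2) shows that $\ell_i(r)=0$ for $i\notin I(x)$, whatever the players do. Thus for any $p$,
$$r+\langle p,\phi(r)-x\rangle=\int_0^r[1+\langle p,\beta(s)\rangle]\,ds+\sum_{i\in I(x)}\ell_i(r)\langle p,\gamma_i\rangle.\tag{4.4}$$

Suppose (4.1) fails for some $p\in D^-V(x)$. Then $H(p)>0$, and the sum in (4.4) is nonnegative. Let $\beta_j$ maximize $\langle p,\cdot\rangle$ over $C_j$, and set $\nu[k](t)\doteq\beta_{k(t)}$. For this strategy the bracket in (3.5) is at least $rH(p)-o(r)$, uniformly in $k$ by (3.2). This contradicts (3.5).

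Suppose (4.2) fails for some $p\in D^+V(x)$. Then $H(p)<0$, and the sum is nonpositive. Let $k$ be constant, equal to a minimizing index in (3.4). The bracket is now at most $rH(p)+o(r)$, uniformly in $\nu$, which again contradicts (3.5).

For uniqueness, let $W$ and $W'$ both have the stated properties. We use the truncation of [1] for $W'$. For $W$ we use a smooth change of unknown, in the spirit of the Kruzhkov transform [3]. For $a,b\ge0$ let $\Theta(a,b)\doteq ab/(a+b)$, with $\Theta(0,0)\doteq0$. When $b>0$,
$$\Theta_a=\frac{b^2}{(a+b)^2}>0,\qquad\Theta_b=\frac{a^2}{(a+b)^2}\ge0,\qquad\Theta_a+\Theta_b\le1.$$
Take $f\doteq0$ and $g(t,x)\doteq1-t$, and set
$$u(t,x)\doteq\Theta(W(x),1-t),\qquad v(t,x)\doteq W'(x)\wedge(1-t).$$
Both functions are Lipschitz, lie between $0$ and $g$, and vanish when $x=0$ or $t=1$.

The function $v$ is a supersolution. Inequality (2.3) is immediate where $v=g$. Near any other point $v=W'$, and (2.3) follows from (4.1).

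To see that $u$ is a subsolution, let $u-\theta$ have a local maximum at $(t,x)\in\Omega$, and evaluate $\Theta_a$ and $\Theta_b$ at $(W(x),1-t)$. Then $\theta_t=-\Theta_b$. Since $W$ is Lipschitz,
$$u(t,z)-u(t,x)=\Theta_a\,[W(z)-W(x)]+o(\|z-x\|),$$
and so $D\theta=\Theta_ap$ with $p\in D^+W(x)$. By (4.3),
$$\theta_t+H(D\theta)=1-\Theta_a-\Theta_b+\Theta_aH(p)\ge\Theta_aH(p).$$
Hence (4.2) implies (2.2).

By Lemma 3.1, Theorem 2.2 applies. At $t=0$ it gives $W/(1+W)\le W'$. For $\lambda>0$ the functions $\lambda W(\cdot/\lambda)$ and $\lambda W'(\cdot/\lambda)$ satisfy the same hypotheses, so $W/(1+\lambda W)\le W'$. Letting $\lambda\to0$ gives $W\le W'$, and equality follows by symmetry. ∎

## 5 An Example From Queueing Networks

The network in [1, Section 5] has $d=4$ and the tandem directions $\gamma_i=e_i-e_{i+1}$ for $i<d$, $\gamma_d=e_d$. For these directions, in any dimension, the data in the proof of Theorem 2.2 are explicit. Write $S_k(z)\doteq z_1+\dots+z_k$, with $S_0\doteq0$, and take
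$$q\doteq(d,d-1,\dots,1),\qquad B\doteq\{z:|S_k(z)|\le2k,\ k=1,\dots,d\}.$$
Such parallelepipeds are standard for this Skorokhod Problem (cf. [9]).

We have $\langle q,\gamma_i\rangle=1$, which gives Condition 2.3. Also $S_k(\gamma_i)$ equals $1$ if $k=i$ and $0$ otherwise. An outward normal $n$ at $z\in\partial B$ can therefore satisfy $\langle n,\gamma_i\rangle>0$ only if $S_i(z)=2i$, in which case $z_i=S_i(z)-S_{i-1}(z)\ge2$. Together with the symmetry of $B$, this verifies Condition 2.2.
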